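# A SHORT PROOF OF ADAPTIVITY FOR DENSITY ESTIMATION IN STOCHASTIC DAMPING HAMILTONIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte, Prieur and Samson proved oracle inequalities for a data-driven kernel estimator of the stationary density of a damping Hamiltonian system, sampled at $n$ times with step $\delta$. One inequality covers observations of position and velocity, the other observations of the position alone. We derive both from one elementary argument. An induction on a truncated exponential function replaces both Berbee's coupling and Talagrand's inequality, and the covariances are bounded directly from the definition of $\beta$-mixing. The estimators and selection rules are unchanged, and no hypothesis is added. The argument also removes the logarithm from the remainder term and weakens the condition on the number of bandwidths.

**Keywords:** bandwidth selection, $\beta$-mixing, hypoelliptic diffusion, oracle inequality, partial observations.

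**AMS Subject Classification:** Primary 62G07; Secondary 62M05, 60E15.

## 1. INTRODUCTION

Consider a particle with position $X_t$ and velocity $Y_t$, subject to a potential $D$, a damping coefficient $c$ and a random force. Its state $Z_t=(X_t,Y_t)$ solves

$$
dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-a(Z_t)\,dt,\qquad a(x,y)=c(x,y)y+D'(x),
\tag{1}
$$

where $\sigma>0$ and $W$ is a standard Brownian motion. The problem is to estimate the stationary density $p$, either from the states $Z_{i\delta}$ (complete observations) or from the positions $X_{i\delta}$ (partial observations).

Kernel estimators of $p$ were studied by Cattiaux et al. [2014]. Comte et al. [2017] selected their bandwidth by the method of Goldenshluger and Lepski [2011]. Their main results, Theorems 1 and 2 of that paper, are oracle inequalities for the integrated quadratic risk in the two schemes. The later papers of Dexheimer and Strauch [2021] and Delattre et al. [2022] concern continuous observations, and we know of no other proof of these two theorems.

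The proof of Comte et al. [2017] has three main tools. The coupling of Berbee [1979] produces an auxiliary sample with independent blocks. Talagrand's inequality, in the form given by Klein and Rio [2005], controls the estimators built on that sample. Its variance parameters are evaluated with the inequalities of Viennet [1997]. Four deviation bounds are used, since each scheme has an ordinary and a doubly smoothed estimator. Talagrand's inequality also underlies later results for other diffusions, such as those of Amorino and Gloter [2020].

We keep the deterministic comparison of Goldenshluger and Lepski and the division of the sample into alternating blocks, but use none of these three tools. We follow an exponential of the squared norm of the partial sums, *truncated at one*. Below the truncation level the partial sums are bounded, so the inequality $e^r\le1+r+r^2$ suffices to add one more block. Since the function takes values in $[0,1]$, the dependence of that block on the past costs a single mixing coefficient. We apply the resulting bound to one random variable, in both schemes at once.

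The ingredients have precedents. Exponential supermartingales for vector sums are developed in Pinelis [1994]. Expanding a squared norm while it stays below a threshold is a device used by Dani et al. [2008]. For martingales, Janz [2026, Proposition 4.6] gives a Bernstein inequality involving the trace and operator norm of the covariance, which correspond to the two variance parameters of our Lemma 1. Comparing dependent and independent variables in total variation is classical; see Yoshihara [1976], Eberlein [1984] and Yu [1994]. Other inequalities for dependent vector sums appear in Blanchard and Zadorozhnyi [2017] and Mirzaei et al. [2025]. Our contribution is to let one truncation handle both concentration and dependence, and to obtain the two oracle inequalities together from it.

Section 2 collects the facts needed about the process. The results are stated in Section 3 for complete observations and in Section 4 for partial observations. Section 5 contains the proofs.

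## 2. PROBABILISTIC TOOLS

We write $\|\cdot\|_r$ for the norm of $\mathbb L^r(\mathbb R^2)$ and omit the index when $r=2$. Throughout, $n\ge2$ and $\delta>0$. The letter $C$ denotes constants that depend only on the system (1) and the kernel $K$.

### 2.1. Assumptions on the system

The assumptions are those of Comte et al. [2017]. The potential $D$ is smooth and bounded below, $D$ and $D'$ grow at most polynomially, and $\liminf_{|x|\to\infty}xD'(x)/|x|>0$. The function $c$ is smooth and bounded, and it exceeds a positive constant for large $|x|$, uniformly in $y$.

We use the standard ergodic properties of this model [Wu, 2001, Theorem 3.1; Cattiaux et al., 2014]. There is a unique invariant law, which has a density $p$ and moments of all orders. The process is started from this law. Its mixing coefficients, defined below, satisfy

$$
\beta(t)\le C\rho^t\quad(t\ge0)\qquad\text{for some }\rho\in(0,1).
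\tag{2}
$$

Like the original proof, ours uses the following fact.

**Proposition 1.** *The density $p$ is bounded.*

For constant damping this is immediate from the Gibbs formula for $p$. Section 5.4 verifies it in general, so that it need not be assumed. That verification is independent of the statistical argument.

### 2.2. The $\beta$-mixing coefficients

For random variables $U,U'$, let $\beta(U,U')=\sup_E|\mathbb P_{(U,U')}(E)-\mathbb P_U\otimes\mathbb P_{U'}(E)|$. If a measurable function $h$ takes values in an interval of length $L$, this definition gives

$$
\Big|\mathbb E\,h(U,U')-\iint h\,d\mathbb P_U\,d\mathbb P_{U'}\Big|\le L\,\beta(U,U').
\tag{3}
$$

Set $\beta(t)=\beta(Z_0,Z_t)$. By the Markov property, $\beta(j\delta)$ is also the coefficient between $(Z_{l\delta})_{l\le i}$ and $(Z_{l\delta})_{l\ge i+j}$ [Bradley, 2005]. Define

$$
\tau=\sum_{j=0}^{n-1}\beta(j\delta),\qquad N=\frac n\tau,\qquad T=n(\delta\wedge1).
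$$

Then $\tau\ge\beta(0)=1$, and

$$
\tau\le\sum_{j=0}^{n-1}\sqrt{\beta(j\delta)}\le C\big(n\wedge(1+\delta^{-1})\big),
\qquad n\wedge(1+\delta^{-1})\le C\tau .
\tag{4}
$$

The first part follows from $\beta\le1$ and (2). For the second, let $x_0$ be a median of $X_0$. By continuity of paths, $\beta(t)\ge\mathbb P(X_0\le x_0,X_t\le x_0)-1/4\ge1/8$ on some interval $[0,t_0]$ with $t_0>0$. Hence $8\tau\ge n\wedge(1+\lfloor t_0/\delta\rfloor)$. Note that (4) implies $N\ge T/C$.

## 3. THE COMPLETE OBSERVATION CASE

### 3.1. The estimator

Let $K\in\mathbb L^1\cap\mathbb L^2$ satisfy $\int K=1$. For $b=(b_1,b_2)\in(0,\infty)^2$, put

$$
K_b(x,y)=\frac1{b_1b_2}K\Big(\frac x{b_1},\frac y{b_2}\Big),\qquad p_b=K_b*p,\qquad
\hat p_b=\frac1n\sum_{i=1}^nK_b(\cdot-U_i).
\tag{5}
$$

In this section, $U_i=Z_{i\delta}$.

### 3.2. Adaptive procedure

Let $\mathcal B_n$ be a finite set of bandwidths with $b_1b_2\ge1/n$, and let $\hat p_{b,b'}=K_{b'}*\hat p_b=\hat p_{b',b}$. Given a penalty $V$, the selection rule is

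$$
A(b)=\max_{b'\in\mathcal B_n}\big(\|\hat p_{b,b'}-\hat p_{b'}\|^2-V(b')\big)_+,
\qquad \hat b\in\arg\min_{b\in\mathcal B_n}\{A(b)+V(b)\}.
\tag{6}
$$

We measure the size of $\mathcal B_n$ by

$$
\Sigma_1(\lambda)=\sum_{b\in\mathcal B_n}\frac{e^{-\lambda/\sqrt{b_1b_2}}}{\sqrt{b_1b_2}},
\qquad
\Sigma_2(\lambda)=n^2\,\mathrm{card}(\mathcal B_n)\,e^{-\lambda\sqrt T/\log n}.
$$

**Theorem 1.** *Take $V(b)=\kappa_1\|K\|_1^2\|K\|^2\tau/(nb_1b_2)$ with $\kappa_1\ge2880$. There are $C,\lambda>0$, depending only on the system and $K$, such that*

$$
\mathbb E\|\hat p_{\hat b}-p\|^2\le
\min_{b\in\mathcal B_n}\Big\{18\|K\|_1^2\|p-p_b\|^2+7V(b)\Big\}
+C\,\frac{1+\Sigma_1(\lambda)+\Sigma_2(\lambda)}{T}.
\tag{7}
$$

**Remark 1.** This contains Theorem 1 of Comte et al. [2017], where $\kappa_1$ is a sufficiently large numerical constant. Their conditions (17) and (18) state that, for every $\lambda>0$,

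$$
\Sigma_1(\lambda)\le C(\lambda),\qquad
G(\lambda):=\frac{\log n}{\delta}\,e^{-\lambda\sqrt n\,\delta/\log n}\,\mathrm{card}(\mathcal B_n)\le C(\lambda,\delta).
\tag{8}
$$

Fix $\delta_0\ge\delta\vee1$ and put $x=\sqrt n\,\delta/\log n$. Since $n^2=x^4(\log n/\delta)^4$ and $\delta_0\sqrt T\ge\sqrt n\,\delta$,

$$
\Sigma_2(5\delta_0\lambda)\le x^4e^{-\lambda x}G(\lambda)^4\le\big(4G(\lambda)/\lambda\big)^4 .
$$

Also $1/T\le\delta_0/(n\delta)$. Under (8), the remainder in (7) is therefore at most $C'/(n\delta)$, where $C'$ depends only on the system, $K$, $\delta_0$ and the bounds in (8). The original remainder is $C'\log n/(n\delta)$.

## 4. THE PARTIAL OBSERVATION CASE

### 4.1. The estimator

Assume also, as in Comte et al. [2017], that $K$ is $C^1$ with $\partial_yK\in\mathbb L^2$. The estimator is now (5) with

$$
U_i=\Big(X_{i\delta},\frac{X_{(i+1)\delta}-X_{i\delta}}\delta\Big).
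$$

Let $\eta^2=\mathbb E|U_0-Z_0|^2$. The error on the velocity is

$$
\frac1\delta\int_0^\delta(Y_s-Y_0)\,ds=\frac1\delta\int_0^\delta\Big(\sigma W_s-\int_0^sa(Z_t)\,dt\Big)ds .
$$

Minkowski's inequality and stationarity give

$$
\eta\le\min\Big\{2(\mathbb EY_0^2)^{1/2},\ \sigma\sqrt{\delta/3}+\tfrac\delta2\big(\mathbb E\,a(Z_0)^2\big)^{1/2}\Big\}.
$$

Thus $\eta^2/\delta$ is bounded over all $\delta>0$, and it is at most $\sigma^2$ for small $\delta$.

### 4.2. Adaptive procedure

**Theorem 2.** *With partial observations, apply the rule (6) with*

$$
V(b)=\kappa_1\frac{\|K\|_1^2\|K\|^2\,\tau}{nb_1b_2}+\kappa_2\frac{\delta}{b_1b_2^3},
\qquad \kappa_1\ge2880,\quad \kappa_2\ge72\|K\|_1^2\|\partial_yK\|^2\frac{\eta^2}\delta .
$$

*Then (7) holds, with $C,\lambda>0$ depending only on the system and $K$.*

By Remark 1, this contains Theorem 2 of Comte et al. [2017], whose proof likewise takes $\kappa_2$ large enough to dominate the error on the velocity. One value of $\kappa_2$ serves for all $\delta$. For small $\delta$ one can take $72\|K\|_1^2\|\partial_yK\|^2\sigma^2$.

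**Remark 2.** Let $\delta=n^{-\omega}$. The quantity $G(\lambda)$ is unbounded in $n$ as soon as $\omega\ge1/2$. In contrast, $\Sigma_2(\lambda)$ is bounded for every $\omega<1$ when $\mathrm{card}(\mathcal B_n)$ grows polynomially. This includes the range $2/3\le\omega<1$, in which Comte et al. [2017, Section 4.1] find that partial observation does not worsen the isotropic rate.

## 5. PROOFS

### 5.1. A deviation inequality

**Lemma 1.** *Let $\mathcal B$ be a finite set, and let $\zeta_j=(\zeta_{b,j})_{b\in\mathcal B}$, $1\le j\le m$, be centered random elements of $(\mathbb L^2)^{\mathcal B}$. Put*

$$
v_{b,j}=\mathbb E\|\zeta_{b,j}\|^2,\qquad
w_{b,j}=\sup_{\|t\|\le1}\mathbb E\langle t,\zeta_{b,j}\rangle^2,\qquad
\epsilon_j=\beta\big((\zeta_l)_{l<j},\zeta_j\big),
$$

*with $\epsilon_1=0$. Suppose that, for each $b$, some $\theta_b>0$ satisfies*

$$
\sum_jv_{b,j}\le\frac18,\qquad \theta_b\sum_jw_{b,j}\le\frac1{32},\qquad \theta_b\max_j\|\zeta_{b,j}\|\le\frac13\ \text{ a.s.}
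\tag{9}
$$

*Then*

$$
\mathbb P\Big(\max_b\Big\|\sum_j\zeta_{b,j}\Big\|\ge1\Big)\le2\sum_be^{-\theta_b/2}+\sum_j\epsilon_j .
$$

*Proof.* We may assume that every $\theta_b\ge1$, since otherwise the right side exceeds one. Fix $b$, $j$ and a deterministic $x\in\mathbb L^2$ with $\|x\|\le1$. Omitting the indices, set

$$
R=\theta(\|x+\zeta\|^2-\|x\|^2)=2\theta\langle x,\zeta\rangle+\theta\|\zeta\|^2 .
$$

Since $\theta\|\zeta\|\le1/3$ and $\theta\|\zeta\|^2\le1/9$, we have $|R|\le1$ and $R^2\le8\theta^2\langle x,\zeta\rangle^2+\theta\|\zeta\|^2$. As $\zeta$ is centered,

$$
\mathbb Ee^R\le1+\mathbb ER+\mathbb ER^2\le e^{\alpha_{b,j}},\qquad
\alpha_{b,j}:=2\theta_bv_{b,j}+8\theta_b^2w_{b,j}.
\tag{10}
$$

By (9), $\sum_j\alpha_{b,j}\le\theta_b/2$. For $\mathbf x=(x_b)_{b\in\mathcal B}$ and $0\le j\le m$, define

$$
\Phi_j(\mathbf x)=1\wedge\sum_b\exp\Big(\theta_b(\|x_b\|^2-1)+\sum_{l>j}\alpha_{b,l}\Big).
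$$

For every deterministic $\mathbf x$, we have $\mathbb E\,\Phi_j(\mathbf x+\zeta_j)\le\Phi_{j-1}(\mathbf x)$. This is trivial if $\Phi_{j-1}(\mathbf x)=1$. Otherwise every $\|x_b\|<1$, and (10) applies to each term.

Let $S_j=\zeta_1+\dots+\zeta_j$. Because $0\le\Phi_j\le1$, inequality (3) now gives

$$
\mathbb E\,\Phi_j(S_j)\le\mathbb E\,\Phi_{j-1}(S_{j-1})+\epsilon_j .
$$

Sum over $j$. The result follows, since $\Phi_0(0)\le\sum_be^{-\theta_b/2}$ and $\Phi_m(S_m)=1$ on the event considered. $\square$

### 5.2. Second moments

We treat both schemes together, setting $\eta=\kappa_2=e_b=0$ for complete observations. Write

$$
M_b=\|K_b\|=\frac{\|K\|}{\sqrt{b_1b_2}},\qquad
e_b=\frac{\eta\,\|\partial_yK\|}{\sqrt{b_1b_2^3}},\qquad
F_{b,i}=K_b(\cdot-U_i)-\mathbb EK_b(\cdot-U_i).
$$

A translation by $h$ in the variable $y$ moves $K_b$ by at most $|h|\,\|\partial_yK_b\|$ in $\mathbb L^2$. Hence

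$$
\mathbb E\|K_b(\cdot-U_i)-K_b(\cdot-Z_{i\delta})\|^2\le e_b^2,
\qquad\text{and so}\qquad \|\mathbb E\hat p_b-p_b\|\le e_b .
\tag{11}
$$

In both schemes $U_i$ is a function of $(Z_{i\delta},Z_{(i+1)\delta})$. Therefore

$$
\beta\big((U_l)_{l\le i},(U_l)_{l\ge i+j+1}\big)\le\beta(j\delta),\qquad j\ge0.
\tag{12}
$$

**Lemma 2.** *For every interval $I\subset\{1,\dots,n\}$ and every $t$ with $\|t\|\le1$,*

$$
\mathbb E\Big\|\sum_{i\in I}F_{b,i}\Big\|^2\le5|I|\tau M_b^2,\qquad
\mathbb E\Big\langle t,\sum_{i\in I}F_{b,i}\Big\rangle^2\le C|I|\tau M_b(1+e_b).
$$

*Proof.* Apply (3) to $h(u,u')=\langle K_b(\cdot-u),K_b(\cdot-u')\rangle$, which satisfies $|h|\le M_b^2$. With (12), this yields $\mathbb E\langle F_{b,i},F_{b,i+j+1}\rangle\le2M_b^2\beta(j\delta)$. Also $\mathbb E\|F_{b,i}\|^2\le M_b^2$. The first expectation is thus at most $|I|M_b^2(1+4\tau)\le5|I|\tau M_b^2$.

Next let $g(u)=\langle t,K_b(\cdot-u)\rangle$. Then $|g|\le M_b$, and $\|g\|\le\|K\|_1$ by Young's inequality. Comparing $g(U_i)$ with $g(Z_{i\delta})$ through (11) gives

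$$
\big(\mathbb E\,g(U_i)^2\big)^{1/2}\le s:=\|p\|_\infty^{1/2}\|K\|_1+e_b .
$$

In particular, no bound on the density of $U_i$ is needed. We have $\operatorname{Var}g(U_i)\le s^2\wedge M_b^2\le sM_b$. By Cauchy–Schwarz and (3),

$$
\operatorname{Cov}\big(g(U_i),g(U_{i+j+1})\big)\le s^2\wedge2M_b^2\beta(j\delta)\le sM_b\sqrt{2\beta(j\delta)} .
$$

Summing and using (4) proves the second bound. $\square$

### 5.3. Proof of Theorems 1 and 2

• **The stochastic term.** Define

$$
\Delta=\max_{b\in\mathcal B_n}\Big(\tfrac19\|\hat p_b-p_b\|^2-\frac{40M_b^2}N-e_b^2\Big)_+ .
$$

We first prove that, for some $\lambda>0$,

$$
\mathbb E\Delta\le C\big(1+\Sigma_1(\lambda)+\Sigma_2(\lambda)\big)/T .
\tag{13}
$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length

$$
q=n\wedge\Big\lceil\frac{3\log n}{\delta|\log\rho|}\Big\rceil,
$$

the last of which may be shorter. By (4), $q\le C\tau\log n$. Let $I_1,I_2,\dots$ list either the odd-numbered or the even-numbered blocks. Fix $u\ge0$ and put

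$$
r_b^2=\frac{40M_b^2}N+e_b^2+u,\qquad \zeta_{b,j}=\frac1{nr_b}\sum_{i\in I_j}F_{b,i}.
$$

We check the hypotheses of Lemma 1. Note that $r_b\ge M_b/\sqrt N$ and $r_b^2\ge M_be_b/\sqrt N$. Lemma 2 and the bound $\|F_{b,i}\|\le2M_b$ give

$$
\sum_jv_{b,j}\le\frac{5M_b^2}{Nr_b^2}\le\frac18,\qquad
\sum_jw_{b,j}\le C\Big(\frac{M_b}{Nr_b^2}+\frac1{\sqrt N}\Big),\qquad
\|\zeta_{b,j}\|\le\frac{2qM_b}{nr_b}\le\frac{C\log n}{\sqrt N}.
$$

Since $Nr_b^2/M_b\ge M_b+Nu/M_b$, condition (9) holds with

$$
\theta_b=2\lambda_0\min\Big\{M_b+\frac{Nu}{M_b},\ \frac{\sqrt N}{\log n}\Big\},
$$

for a small $\lambda_0>0$ depending only on the system and $K$. If $q<n$, then (12) and (2) give $\epsilon_j\le\beta(q\delta)\le Cn^{-3}$. If $q=n$, there is only one block and no mixing term.

Suppose that $\Delta>u$. Then $\|\hat p_b-p_b\|>3r_b$ for some $b$. By (11) and $e_b\le r_b$, it follows that $\|\hat p_b-\mathbb E\hat p_b\|>2r_b$. Hence $\|\sum_j\zeta_{b,j}\|>1$ for one of the two lists of blocks. Lemma 1 yields

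$$
\mathbb P(\Delta>u)\le4\sum_{b\in\mathcal B_n}\Big(e^{-\lambda_0(M_b+Nu/M_b)}+e^{-\lambda_0\sqrt N/\log n}\Big)+\frac C{n^2}.
$$

As $\|\hat p_b-p_b\|\le2M_b$ and $b_1b_2\ge1/n$, we have $\Delta\le n\|K\|^2$. Integrating over $0\le u\le n\|K\|^2$ gives

$$
\mathbb E\Delta\le\frac4{\lambda_0N}\sum_{b\in\mathcal B_n}M_be^{-\lambda_0M_b}
+4n\|K\|^2\,\mathrm{card}(\mathcal B_n)\,e^{-\lambda_0\sqrt N/\log n}+\frac Cn .
$$

This proves (13), because $N\ge T/C$ and $T\le n$.

• **The selection rule.** The rest is deterministic. Put $k=\|K\|_1\ge1$, $\xi_b=\hat p_b-p_b$ and $\Delta'=72k^2\Delta$. The conditions on $\kappa_1$ and $\kappa_2$ ensure that

$$
8k^2\|\xi_b\|^2\le V(b)+\Delta'\qquad\text{for all }b\in\mathcal B_n.
\tag{14}
$$

We have the identity

$$
\hat p_{b,b'}-\hat p_{b'}=(K_b*\xi_{b'}-\xi_{b'})+K_{b'}*(p_b-p).
$$

By Young's inequality, its squared norm is at most $8k^2\|\xi_{b'}\|^2+2k^2\|p_b-p\|^2$. Thus (14) gives $A(b)\le\Delta'+2k^2\|p_b-p\|^2$. Finally, for any $b\in\mathcal B_n$, the definitions of $A$ and $\hat b$ imply

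$$
\begin{aligned}
\|\hat p_{\hat b}-p\|^2
&\le3\|\hat p_{\hat b}-\hat p_{b,\hat b}\|^2+3\|\hat p_{\hat b,b}-\hat p_b\|^2+3\|\hat p_b-p\|^2\\
&\le3\big(A(b)+V(\hat b)\big)+3\big(A(\hat b)+V(b)\big)+3\|\hat p_b-p\|^2\\
&\le6A(b)+6V(b)+6\|\xi_b\|^2+6\|p_b-p\|^2\\
&\le18k^2\|p_b-p\|^2+7V(b)+7\Delta'.
\end{aligned}
$$

Taking expectations and using (13) proves (7) in both schemes. $\square$

### 5.4. Proof of Proposition 1

We use a standard Duhamel bootstrap. Let $g_t$ be the Gaussian density of $(\sigma\int_0^tW_s\,ds,\sigma W_t)$, so that $g_t(x,y)=t^{-2}g_1(t^{-3/2}x,t^{-1/2}y)$. The semigroup of (1) with $a=0$ is

$$
Q_tf(x,y)=\int f\big((x+ty,y)+w\big)\,g_t(w)\,dw .
$$

For $f\in C_c^\infty(\mathbb R^2)$, Itô's formula for $Q_{1-t}f(Z_t)$ and stationarity give

$$
\int fp=\int(Q_1f)\,p-\int_0^1\!\!\int(\partial_yQ_tf)\,ap\;dz\,dt .
$$

The function $-\partial_yQ_tf$ is given by the same formula as $Q_tf$, with $h_t=(t\partial_x+\partial_y)g_t$ in place of $g_t$. By scaling, $\|h_t\|_\ell=t^{-1/2-2(1-1/\ell)}\|h_1\|_\ell$. The map $(x,y)\mapsto(x+ty,y)$ preserves Lebesgue measure. For $1\le s<r\le\infty$ and $1/r+1/r'=1$, the inequalities of Hölder and Young therefore yield

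$$
\Big|\int fp\Big|\le C\|f\|_{r'}\Big(1+\|ap\|_s\int_0^1t^{-1/2-2(1/s-1/r)}\,dt\Big).
$$

By duality, $ap\in\mathbb L^s$ implies $p\in\mathbb L^r$ whenever $0<1/s-1/r<1/4$.

Conversely, $p\in\mathbb L^r$ implies $ap\in\mathbb L^s$ for $1\le s<r<\infty$. Indeed, $\|ap\|_s^s=\mathbb E[|a(Z_0)|^sp(Z_0)^{s-1}]$. This is finite by Hölder's inequality, since $\mathbb E\,p(Z_0)^{r-1}<\infty$ and $a(Z_0)$ has moments of all orders.

Starting from $ap\in\mathbb L^1$, these two implications give $ap\in\mathbb L^s$ successively for $1/s=4/5,\,3/5,\,2/5,\,1/5$. The first implication, with $s=5$ and $r=\infty$, then shows that $p$ is bounded. $\square$
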